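# Dimension-Free Orlicz-Wasserstein Optimality of Monotone Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, the monotone coupling is optimal for every Orlicz-Wasserstein (OW) distance. The sliced OW distance of Tran and Nguyen is built on this fact. We prove that, near log-concave measures, the fact survives in every dimension up to a dimension-free factor. If $\pi$ is a quadratic optimal plan between arbitrary measures $\alpha$ and $\beta$, and $\mu$ is any log-concave measure, then the Luxemburg norm of the displacement of $\pi$ is at most $C_\phi[\mathrm W_\phi(\alpha,\mu)+\mathrm W_\phi(\beta,\mu)]$. This holds exactly when the Orlicz space $L^\phi$ is reflexive. In particular, the Brenier map from a log-concave measure is $\mathrm W_p$-optimal up to a factor depending only on $p\in(1,\infty)$. For exponential Orlicz functions, where the comparison fails, we prove dimension-free stretched-exponential tail bounds for the displacement.

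## 1 Introduction

The Orlicz-Wasserstein (OW) distance $\mathrm W_\phi$ measures the displacement of a coupling in a Luxemburg norm [20]. The growth of $\phi$ determines how heavily a small amount of mass is charged for travelling far. This has been useful for mixture models [15] and for sampling algorithms [2]. The price is computational: the optimal coupling changes with $\phi$, and each step of the usual bisection requires a new transport problem.

Tran and Nguyen [21] avoid this cost by projecting onto lines, where the monotone coupling is optimal for all $\phi$ at once. Their sliced distance bounds $\mathrm W_\phi$ from below, but the two are not comparable. For example, take $\phi(t)=t^p$ and the uniform law on a cube of dimension $d>2p$. The sliced error of the empirical measure is $O(n^{-1/(2p)})$ [21, Theorem 1], whereas the unsliced error is at least of order $n^{-1/d}$.

We ask whether the projection is needed. Monotone couplings exist in every dimension: they are the optimal plans for the quadratic cost. Are they still nearly optimal for the other Orlicz costs?

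Earlier results control higher moments of optimal displacements in fixed dimension. For a density bounded below on a convex set, Bouchitté, Jimenez and Rajesh [7] bound the largest displacement by a multiple of $\mathrm W_2^{2/(d+2)}$. Goldman, Huesmann and Otto [13] developed a large-scale regularity theory based on harmonic approximation. D'Achille, Mattesini and Trevisan [11] conjectured that, for random points in a cube, the $p$-optimal matching has $q$-cost of optimal order for every $q>p$. The closest work is that of Goldman, Koch and Trevisan [14], who prove such a Calderón–Zygmund estimate for random matchings on the torus, up to logarithmic factors. These arguments work on balls and use lower bounds on their mass, so their constants depend on the dimension.

At the linearized level, dimension-free bounds are available through Bakry's theorem on Riesz transforms [4, 9]. We prove a nonlinear counterpart, with no smallness or regularity assumption on the marginals. There are three contributions.

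1. We bound the Orlicz cost of any monotone coupling by the cost of transporting its marginals to a log-concave measure. The constant is independent of the dimension and of all three measures (Theorem 1).
2. We show that the resulting OW comparison holds if and only if $L^\phi$ is reflexive (Theorem 2).
3. For exponential Orlicz functions and for $\mathrm W_\infty$, we show that the moments of the displacement lose at most a fixed power of their order, again uniformly in the dimension (Theorem 3).

**Organization.** Section 2 fixes definitions, Section 3 states the results, and Section 4 concludes. The appendices contain the proofs.

**Notation.** We write $|\cdot|$ for the Euclidean and Hilbert–Schmidt norms, and $\Pi(\alpha,\beta)$ for the set of couplings. For $1<q<\infty$, let $q'=q/(q-1)$ and $q^*=\max(q,q')$. We write $\mathbb E[Y;E]$ for $\mathbb E[Y\mathbf 1_E]$. No constant $C$ depends on the dimension or on the measures.

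## 2 Background

**OW distance.** An Orlicz function is a convex, strictly increasing $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$. Set
$$\|\pi\|_\phi=\inf\Big\{\lambda>0:\int\phi\Big(\frac{|x-y|}{\lambda}\Big)d\pi\le1\Big\},$$
$$\mathrm W_\phi(\alpha,\beta)=\inf_{\pi\in\Pi(\alpha,\beta)}\|\pi\|_\phi,\qquad \mathcal T_\phi(\alpha,\beta)=\inf_{\pi\in\Pi(\alpha,\beta)}\int\phi(|x-y|)\,d\pi .$$
For $\phi(t)=t^p$ we write $\|\pi\|_p$ and $\mathrm W_p$. The indicator of a set of measure $u$ has Luxemburg norm $\omega_\phi(u)=1/\phi^{-1}(1/u)$, and $\omega_\phi(u)/u$ is decreasing.

**Monotone couplings.** We call a coupling *monotone* if its support is cyclically monotone. Any two probability measures on $\mathbb R^d$ have one [16]. When second moments are finite, these are exactly the quadratic optimal plans. If the first marginal has a density, the monotone coupling is unique and is induced by the gradient of a convex function, the *Brenier map*.

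**Log-concave measures.** A probability measure is log-concave if it has a density $e^{-V}$ on an affine subspace, with $V$ convex and possibly infinite. Gaussian measures and uniform measures on convex bodies are examples.

**Growth conditions.** A continuous increasing $\phi\ge0$ has *type $(a,b,B)$*, where $1<a\le b<\infty$, if
$$\phi(\tau t)\le B\max(\tau^a,\tau^b)\,\phi(t)\qquad\text{for all }\tau,t>0 .$$
An Orlicz function is *reflexive* if there are $M>1$ and $t_0>0$ such that
$$\phi(2t)\le M\phi(t)\quad\text{and}\quad\phi(Mt)\ge2M\phi(t)\qquad\text{for }t\ge t_0. \tag{1}$$
These are the $\Delta_2$ and $\nabla_2$ conditions, which characterize reflexivity of $L^\phi(0,1)$ [18]. Both persist when $M$ is increased.

## 3 Monotone Transport under Orlicz Costs

In this section $d\ge1$ is arbitrary and $\mu$ is any log-concave measure on $\mathbb R^d$. The probability measures $\alpha,\beta$ on $\mathbb R^d$ are arbitrary, and $\pi\in\Pi(\alpha,\beta)$ is any monotone coupling.

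### 3.1 Comparison Properties

**Theorem 1.** *If $\phi$ has type $(a,b,B)$, there is $C=C(a,b,B)$ such that*
$$\int\phi(|x-y|)\,d\pi\le C\,\big[\mathcal T_\phi(\alpha,\mu)+\mathcal T_\phi(\beta,\mu)\big].$$

The proof replaces $\pi$ by a nearby pair $(X,X')$ in which both variables have law $\mu$. Monotonicity forces the transport potential to increase by about $|X'-X|^2$ along this pair, while every function of the potential has mean increment zero. Truncating the potential at suitable levels turns these two facts into a tail bound. No covering by balls is used.

The next theorem identifies the exact range of the comparison.

**Theorem 2.** *For an Orlicz function $\phi$, the following are equivalent.*

1. *$\phi$ is reflexive.*
2. *There is $C_\phi$ such that, for all $d,\mu,\alpha,\beta,\pi$,*
$$\|\pi\|_\phi\le C_\phi\big[\mathrm W_\phi(\alpha,\mu)+\mathrm W_\phi(\beta,\mu)\big].\tag{2}$$
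3. *Inequality (2) holds, with some constant, when $\alpha=\mu$ is uniform on the unit disc of $\mathbb R^2$.*

Both theorems are proved in Appendix C. Taking $\alpha=\mu$ gives a multivariate version of the quantile representation in [21]. If $\phi$ is reflexive and $T_\nu$ is the Brenier map from a log-concave density $\mu$ to any $\nu$, then
$$\mathrm W_\phi(\mu,\nu)\le\|T_\nu-\mathrm{id}\|_{L^\phi(\mu)}\le C_\phi\,\mathrm W_\phi(\mu,\nu).$$

**Remark 1.** The right side of (2) cannot be replaced by $C_\phi\mathrm W_\phi(\alpha,\beta)$. In $\mathbb R^n$, let $x_i=e_1+\dots+e_i$, so that $|x_i-x_j|^2=|i-j|$. Let $\alpha$ be uniform on $x_0,\dots,x_{n-1}$ and $\beta$ uniform on $x_1,\dots,x_n$. The shift $x_i\mapsto x_{i+1}$ and the single move $x_0\mapsto x_n$ are both quadratic optimal plans. Their $L^p$ displacements are $1$ and $n^{1/2-1/p}$.

### 3.2 Exponential Integrability

Theorem 2 excludes exponential Orlicz functions. A weaker, still dimension-free, statement holds for them.

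**Theorem 3.** *There is a universal $k<\infty$ such that, for every $\gamma\ge0$,*
$$\sup_{p\ge1}\frac{\|\pi\|_p}{p^{\gamma+k}}\le C_\gamma\sup_{p\ge1}\frac{\mathrm W_p(\alpha,\mu)+\mathrm W_p(\beta,\mu)}{p^{\gamma}} .$$
*Any such $k$ is at least $1$.*

The proof is in Appendix D. The case $\gamma=0$ covers $\mathrm W_\infty$. For the function $\phi(t)=(e^{t^2}-1)/(e-1)$ used in [21], we have $\mathrm W_p\le C\sqrt p\,\mathrm W_\phi$. Markov's inequality then gives, with universal constants,
$$\pi\Big(|x-y|>t\,[\mathrm W_\phi(\alpha,\mu)+\mathrm W_\phi(\beta,\mu)]\Big)\le C\exp\big(-c\,t^{2/(2k+1)}\big).$$

### 3.3 Statistical and Computational Properties

Let $\widehat\mu_n$ and $\widehat\nu_m$ be the empirical measures of independent samples from $\mu$ and from an arbitrary law $\nu$. Let $\widehat\pi$ be a quadratic optimal plan between them.

**Corollary 1.** *For every reflexive $\phi$,*
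$$\mathrm W_\phi(\widehat\mu_n,\widehat\nu_m)\le\|\widehat\pi\|_\phi\le C_\phi\big[\mathrm W_\phi(\widehat\mu_n,\widehat\nu_m)+2\,\mathrm W_\phi(\widehat\mu_n,\mu)\big].$$
*If $\nu=\mu$ and $1<q<\infty$, then $\mathbb E\|\widehat\pi\|_q^q\le C_q\,\mathbb E\,\mathrm W_q^q(\widehat\mu_n,\widehat\nu_m)$.*

*Proof.* The first claim follows from (2) and the triangle inequality. For the second, convexity of $\mathrm W_q^q$ in each marginal bounds both $\mathbb E\mathrm W_q^q(\widehat\mu_n,\mu)$ and $\mathbb E\mathrm W_q^q(\widehat\nu_m,\mu)$ by $\mathbb E\mathrm W_q^q(\widehat\mu_n,\widehat\nu_m)$. Now apply Theorem 1. ∎

Thus one quadratic transport problem approximates every reflexive OW distance, up to a constant factor and the sampling error. The plan can be chosen with fewer than $n+m$ atoms, so each later bisection step costs $O(n+m)$. For the uniform law on a cube, the second claim and the known matching rates [11, (2.2)] give the case $p=2$ of [11, Conjecture 1.1].

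## 4 Conclusion

Near log-concave measures, monotone transport is nearly optimal for all reflexive OW distances at once, uniformly in the dimension. Our constants are large and we have not optimized them. In particular, we do not determine the best exponent in Theorem 3. Whether $k=1$ is admissible remains open.

# Appendix

## A Basic Properties of the Langevin Semigroup

Call $\mu=e^{-V}dx$ *regular* if $V$ is smooth and convex on $\mathbb R^d$, with bounded derivatives of every order at least two. For such $\mu$, let
$$L=\Delta-\nabla V\cdot\nabla,\qquad P_t=e^{tL},\qquad \mathcal E(f,g)=\int\nabla f\cdot\nabla g\,d\mu .$$
The form $\mathcal E$ has domain $H^1=H^1(\mu)$. Norms of functions refer to $\mu$.

Every log-concave measure satisfies a Poincaré inequality [6], whose constant will not enter our estimates. It implies that $L$ is invertible on centered functions. It also implies that a linear functional bounded by a multiple of $\|\nabla f\|_2$ equals $\mathcal E(g,\cdot)$ for a unique centered $g\in H^1$.

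We use the following known facts. For the first three, see [5].

- **(F1)** Bochner's inequality: $\|\nabla^2f\|_2\le\|Lf\|_2$ for $f\in D(L)$.
- **(F2)** Gradient bounds: $|\nabla P_tf|\le P_t|\nabla f|$ and $2t|\nabla P_tf|^2\le P_t(f^2)$.
- **(F3)** Wang's Harnack inequality: $P_tf(z)\le(P_tf^p(x))^{1/p}\exp\frac{|z-x|^2}{4(p-1)t}$ for $f\ge0$ and $p>1$.
- **(F4)** The maximal function $P^*f=\sup_tP_t|f|$ satisfies $\|P^*f\|_q\le q'\|f\|_q$, by Rota's theorem and Doob's inequality [19].
- **(F5)** With $\Lambda=\sqrt{-L}$, we have $\|\nabla f\|_q\le12q^*\|\Lambda f\|_q$ for $f\in H^1$ [9, Corollary 4].
- **(F6)** For $f\in H^1$, we have $|f-P_tf|\le3\sqrt t\,P^*(\Lambda f)$ almost everywhere [3, Proposition 2.3].

In this appendix, $C_q$ denotes a constant bounded by $C(q^*)^C$ with $C$ universal. Part (c) of the next lemma follows Ambrosio, Bruè and Trevisan [3].

**Lemma 1.** *Let $1<q<\infty$ and $f\in H^1$.*

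*(a) $\|\nabla f\|_q\le C_q\sup\{|\mathcal E(f,g)|:g\in H^1,\ \|\nabla g\|_{q'}\le1\}$.*

*(b) For $t>0$,*
$$\|f-P_tf\|_q\le C_q\sqrt t\,\|\nabla f\|_q,\quad \|LP_tf\|_q\le \frac{C_q}{\sqrt t}\|\nabla f\|_q,\quad\|\nabla P_tf\|_q\le \frac{C_q}{\sqrt t}\|f\|_q .$$

*(c) There is $\Gamma_f:\mathbb R^d\to[0,\infty]$ with $\|\Gamma_f\|_q\le C_q\|\nabla f\|_q$ and*
$$|f(x)-f(y)|\le|x-y|\,(\Gamma_f(x)+\Gamma_f(y))\qquad\text{for all }x\ne y .$$

*Proof.* For bounded $F$, put $g=\Lambda^{-1}(F-\int F\,d\mu)$. Then $\int F\Lambda f\,d\mu=\mathcal E(f,g)$, and $\|\nabla g\|_{q'}\le24q^*\|F\|_{q'}$ by (F5). So $\|\Lambda f\|_q$ is at most $24q^*$ times the supremum in (a). With (F5), this proves (a) and shows that $\|\Lambda f\|_q$ and $\|\nabla f\|_q$ agree up to a factor $C_q$.

The first bound in (b) now follows from (F6). By (F2), $\|\Lambda P_t\|_{q\to q}\le C_qt^{-1/2}$ for $q\ge2$, and hence for all $q$ by duality. This gives the other two bounds.

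For (c), take $p=1+1/(2q^*)$. If $2^{j-1}<|x-y|\le2^j$, set $t=q^*4^j$. By (F2) and (F3), $|\nabla P_tf|\le2(P^*(|\nabla f|^p)(x))^{1/p}$ on the segment $[x,y]$. Applying (F6) at $x$ and $y$, we may take
$$\Gamma_f=6\sqrt{q^*}\,P^*(\Lambda f)+2\big(P^*(|\nabla f|^p)\big)^{1/p},$$
with $\Gamma_f=\infty$ on the null set where (F6) fails for some $j\in\mathbb Z$. The norm bound follows from (F4), since $(q/p)'\le2q'$. ∎

A *stationary pair* is a pair $(X,X')$ in which both variables have law $\mu$. For such a pair, write
$$Z=X'-X,\qquad R_f=f(X')-f(X)-\nabla f(X)\cdot Z .$$

Part (a) below uses Gaussian tilts of $\mu$, as in [12]. Part (b) uses the obstacle method of Ouyang, Spector and Stockdale [17], which was applied to the Gaussian Hessian in [10]. The decomposition itself goes back to Brezis and Strauss [8].

**Lemma 2.** *Let $(X,X')$ be a stationary pair and $\rho>0$.*

*(a) If $f\in H^1$ and $\nabla^2f\in L^2$, then $\|R_f\mathbf 1_{|Z|\le\rho}\|_2\le5\rho^2\|\nabla^2f\|_2$.*

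*(b) If $f\in D(L)$ and $1<q\le2$, then $\|\nabla^2f\|_q+\rho^{-2}\|R_f\mathbf 1_{|Z|\le\rho}\|_q\le C_q\|Lf\|_q$.*

*Proof.* (a) Let $\gamma_c$ be the density of $\mathcal N(c,\rho^2I)$. The probability measure proportional to $\gamma_c\mu$ is $\rho^{-2}$-uniformly log-concave, so it has Poincaré constant at most $\rho^2$. Subtract an affine function from $f$ to obtain $f_c$ such that $f_c$ and $\nabla f_c$ are centered under this measure. Then $R_{f_c}=R_f$, and
$$\int f_c^2\gamma_c\,d\mu\le\rho^2\int|\nabla f_c|^2\gamma_c\,d\mu\le\rho^4\int|\nabla^2f|^2\gamma_c\,d\mu .$$
If $|x-y|\le\rho$, then $\int\min(\gamma_c(x),\gamma_c(y))\,dc\ge1/2$. Therefore
$$\mathbb E[R_f^2;|Z|\le\rho]\le6\int\mathbb E\Big[(\gamma_cf_c^2)(X')+\big(\gamma_cf_c^2+\rho^2\gamma_c|\nabla f_c|^2\big)(X)\Big]dc\le18\rho^4\|\nabla^2f\|_2^2 .$$

(b) Let $F=-Lf$ and $\lambda>0$. We first find $w\in D(L)$ and $G$ such that
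$$F=-Lw+G,\qquad|G|\le\lambda,\qquad\|G\|_1\le\|F\|_1,\qquad|G|=\lambda\ \text{ on }\{w\ne0\}.$$
Let $s_j(t)=\max(-1,\min(1,jt))$, and let $w_j\in H^1$ minimize the convex functional
$$\tfrac12\mathcal E(w,w)+\lambda\int\!\!\int_0^{w}s_j(t)\,dt\,d\mu-\int Fw\,d\mu .$$
Since $F$ is centered, the Poincaré inequality makes this functional coercive, uniformly in $j$. The minimizer satisfies $-Lw_j+\lambda s_j(w_j)=F$. Testing with $s_i(w_j)$ and letting $i\to\infty$ gives $\lambda\|s_j(w_j)\|_1\le\|F\|_1$. Along a subsequence, $w_j\to w$ weakly in $H^1$ and almost everywhere, and $\lambda s_j(w_j)\to G$ weakly in $L^2$. These limits have the required properties.

It follows that $\mu(w\ne0)\le\|F\|_1/\lambda$ and $\|L(f-w)\|_2^2\le\lambda\|F\|_1$. Both $\nabla w$ and $\nabla^2w$ vanish almost everywhere on $\{w=0\}$. In particular, $R_w=0$ almost surely on $\{w(X)=w(X')=0\}$. Applying (F1), part (a) and Chebyshev's inequality to $f-w$ gives
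$$\mu(|\nabla^2f|>\lambda)+\mathbb P\big(|R_f|>\lambda\rho^2,\ |Z|\le\rho\big)\le C\|F\|_1/\lambda .$$
So the two linear maps $F\mapsto\nabla^2f$ and $F\mapsto\rho^{-2}R_f\mathbf 1_{|Z|\le\rho}$, extended by zero on constants, are of weak type $(1,1)$ and strong type $(2,2)$ with universal constants. The Marcinkiewicz theorem gives the claim for $q\le3/2$, and the Riesz–Thorin theorem gives the remaining range. ∎

## B Reduction to a Stationary Pair

**Definition.** Let $\mu$ be regular and $0<\varepsilon\le1/4$. An *$\varepsilon$-system* consists of:

- a stationary pair $(X,X')$;
- a random variable $S\ge|Z|$ with finite moments of all orders;
- a centered function $\psi$ with Lipschitz gradient, such that $\psi+|\cdot|^2/2$ is convex.

We require that, almost surely, $\xi:=Z-\nabla\psi(X)$ satisfies $|\xi|\le2S$, and
$$\psi(X+w)-\psi(X)\ge Z\cdot w-\tfrac58|w|^2-\varepsilon S^2\qquad\text{for all }w\in\mathbb R^d.\tag{3}$$

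In particular, $|\nabla\psi(X)|\le3S$. The definition is scale invariant: one may divide $X,X',S$ by $\lambda$ and replace $\psi$ by $\lambda^{-2}\psi(\lambda\,\cdot)$.

We record two consequences. Since $\mathbb E[f(X')-f(X)]=0$,
$$\mathcal E(\psi,f)=-\mathbb ER_f-\mathbb E[\xi\cdot\nabla f(X)]\qquad\text{for }f\in H^1.\tag{4}$$
Next, suppose that a function $g$ and a random variable $\zeta$ satisfy $|g(X')-g(X)|\le\zeta|Z|$. Taking $w=Z$ in (3) and using $\zeta|Z|\le|Z|^2/8+2\zeta^2$ gives
$$(\psi-g)(X')-(\psi-g)(X)\ge\tfrac14|Z|^2-D,\qquad D:=2\zeta^2+\varepsilon S^2.\tag{5}$$

**Lemma 3.** *Let the law of $(Y,Y')$ be monotone and compactly supported, and let $(X,X')$ be a stationary pair on the same probability space. Put $\ell=|X-Y|+|X'-Y'|$. For every $\varepsilon\le1/4$, the pair $(X,X')$ belongs to an $\varepsilon$-system with $S=|Z|+\ell/\varepsilon$.*

*Proof.* By Rockafellar's theorem, $Y\in\partial u(Y')$ for a proper lower semicontinuous convex function $u$. Let $U$ be the Legendre transform of $(1-\varepsilon)u+\varepsilon|\cdot|^2/2$. Then $U$ is convex, $\nabla U$ is $\varepsilon^{-1}$-Lipschitz, and $\nabla U(Y_\varepsilon)=Y'$ at $Y_\varepsilon=(1-\varepsilon)Y+\varepsilon Y'$. Also
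$$|Y_\varepsilon-X|\le\ell+\varepsilon|Z|=\varepsilon S .$$

Let $\psi$ be $U-|\cdot|^2/2$ minus its mean. Then $|\xi|=|X'-\nabla U(X)|\le\ell+S\le2S$. Expanding $U$ at $Y_\varepsilon$, from below at $X+w$ and from above at $X$, gives
$$U(X+w)-U(X)\ge Y'\cdot w-\tfrac\varepsilon2S^2 .$$
Finally, $|(Y'-X')\cdot w|\le\varepsilon S|w|\le\frac\varepsilon2(S^2+|w|^2)$. This proves (3). ∎

The vector $\xi$ need not be small. The next lemma shows that it is small when tested against a slowly varying field. We write $\operatorname{div}_\mu\theta=\operatorname{div}\theta-\nabla V\cdot\theta$.

**Lemma 4.** *Let $\theta\in L^2(\mu)$ be a smooth vector field and $\tau>0$. Put $\sigma=(1+|\theta|^2)^{1/2}$ and $J=|\operatorname{div}_\mu\theta|+|\nabla\theta|$. There are vector fields $\theta_1,\theta_2$ such that, for $1\le q<\infty$ and a universal $C$,*
$$\|\theta_i\|_q\le C\|\theta\|_q,\qquad\|\theta_i-\theta\|_q\le C\tau\|J\|_q .$$
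*Moreover, for every $\varepsilon$-system and event $E$, with all fields evaluated at $X$,*
$$\mathbb E[\xi\cdot\theta;E]\le5\sum_{i=1}^2\mathbb E\big[S|\theta_i-\theta|\big]+\tau\,\mathbb E\min(|\theta_1|,|\theta_1|^2)+\frac\varepsilon\tau\,\mathbb E[\sigma S^2;E].\tag{6}$$

*Proof.* Let $\Phi_t$ be the flow of the bounded smooth field $N=\theta/\sigma$. Put
$$A_t=\int_0^t(J/\sigma)\circ\Phi_s\,ds,\qquad\chi_t=\mathbf 1_{A_t\le1},\qquad j_t=\exp\int_0^t\frac{\operatorname{div}_\mu\theta}{\sigma}\circ\Phi_s\,ds .$$
We have $|N|\le1$, $|\nabla\sigma|\le J$ and $|\nabla N|\le J/\sigma$. Hence each of $|\log j_t|$, $|\log(\sigma\circ\Phi_t/\sigma)|$ and $|N\circ\Phi_t-N|$ is at most $A_t$. Liouville's formula reads
$$\int(F\circ\Phi_t)\,j_t\,\sigma\,d\mu=\int F\sigma\,d\mu .\tag{7}$$
It follows that $\|\chi_t\,F\circ\Phi_t\|_q\le e^2\|F\|_q$. Since $\min(1,A_t)=\int_0^t\chi_s\,(J/\sigma)\circ\Phi_s\,ds$, we obtain
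$$\|\sigma\min(1,A_t)\|_q\le e^3t\|J\|_q .$$
The same bound holds for $A_t^-=A_t\circ\Phi_{-t}$, which is the functional $A_t$ of the field $-\theta$. Define
$$\theta_1=\frac\sigma\tau\int_0^\tau\chi_t\,N\circ\Phi_t\,dt,\qquad\theta_2=\frac\theta\tau\int_0^\tau(\chi_t/j_t)\circ\Phi_{-t}\,dt .$$
The norm bounds follow from
$$|\theta_1|\le\frac e\tau\int_0^\tau\chi_t\,|\theta|\circ\Phi_t\,dt,\qquad|\theta_2|\le e|\theta|,$$
$$|\theta_1-\theta|\le\sigma\min(1,A_\tau),\qquad|\theta_2-\theta|\le2\sigma\min(1,A_\tau^-).$$

The point $x+\tau\theta_1(x)/\sigma(x)$ is the end of the trajectory from $x$, stopped at time $\tau$ or when $A_t$ exceeds $1$. Integrating $\nabla\psi$ along this trajectory and using (7) gives
$$\mathbb E\Big[\frac\sigma\tau\big(\psi(X+\tau\theta_1/\sigma)-\psi(X)\big)\Big]=\mathbb E[\nabla\psi\cdot\theta_2].$$
We bound the left side from below, using (3) on $E$ and the convexity of $\psi+|\cdot|^2/2$ off $E$. It is at least
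$$\mathbb E[(\nabla\psi+\xi\mathbf 1_E)\cdot\theta_1]-\tau\,\mathbb E[|\theta_1|^2/\sigma]-\frac\varepsilon\tau\mathbb E[\sigma S^2;E].$$
Now (6) follows from $|\nabla\psi|\le3S$, $|\xi|\le2S$ and $\sigma\ge\max(1,|\theta_1|)$. ∎

## C Proofs for Comparison Properties

**Proposition 1.** *Let $1<r<2<s<\infty$ and $\eta>0$. There is $\varepsilon=\varepsilon(r,s,\eta)$ such that every $\varepsilon$-system satisfies*
$$\mathbb P(|Z|>\lambda)\le\eta\,\mathbb E\min\big((S/\lambda)^r,(S/\lambda)^s\big)\qquad\text{for all }\lambda>0 .$$

*Proof.* By scaling, take $\lambda=1$. Put $m=\mathbb E\min(S^r,S^s)$, so that $\mathbb P(S>t)\le m\max(t^{-r},t^{-s})$. Let $r_0=(1+r)/2$. We will choose $K\ge1$, $\delta\le1/16$, $\kappa\le1$ and $\varepsilon$, in that order. Constants depend only on $r$, $s$ and their subscripts.

*Step 1: decomposition of the potential.* Define centered functions in $H^1$ by
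$$\begin{aligned}\mathcal E(h_0,f)&=-\mathbb E[R_f;\ S\le K],\\ \mathcal E(g_0,f)&=-\mathbb E[\xi\cdot\nabla f(X);\ \kappa<S\le K],\\ \mathcal E(g_1,f)&=-\mathbb E[R_f+\xi\cdot\nabla f(X);\ S>K],\\ \mathcal E(g_2,f)&=-\mathbb E[\xi\cdot\nabla f(X);\ S\le\kappa].\end{aligned}$$
These functionals are bounded because $|R_f|\le S(\Gamma_f(X)+\Gamma_f(X')+|\nabla f(X)|)$. Set $g_3=P_1g_0$ and $h=h_0+g_0-P_1g_0$. By (4),
$$\psi=h+g_1+g_2+g_3 .$$

By Hölder's inequality and Lemma 1, $\|\nabla g_i\|_q^q$ is at most $C_q$ times the expectation of $S^q$ on the event defining $g_i$, for $i=0,1,2$. In particular,
$$\|\nabla g_1\|_{r_0}^{r_0}\le CK^{r_0-r}m,\qquad\|\nabla g_2\|_{s+1}^{s+1}\le C\kappa m.\tag{8}$$
Likewise $\|\nabla g_0\|_s^s\le C_Km$, and $\|\nabla g_0\|_q^q\le C_{q,K,\kappa}m$ for every $1<q<\infty$.

To bound $h_0$, take a bounded $F$ and solve $-Lf=F-\int F\,d\mu$. Split $\{0<S\le K\}$ into the events $\{2^{-j-1}K<S\le2^{-j}K\}$. Hölder's inequality and Lemma 2(b) give
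$$\Big|\int h_0F\,d\mu\Big|\le C\|F\|_{s'}\sum_{j\ge0}4^{-j}K^2\,\mathbb P(S>2^{-j-1})^{1/s}\le CK^2m^{1/s}\|F\|_{s'}.$$
Applying Lemma 1(b) to $g_0$, we conclude that
$$\|h\|_s^s\le C_Km.\tag{9}$$
This constant does not depend on $\kappa$.

*Step 2: the gradient of $g_3$ is small.* Apply Lemma 4 with $\theta=-\nabla P_2g_0$, $E=\{\kappa<S\le K\}$ and $\tau=\sqrt\varepsilon$. The left side of (6) equals $\|\nabla g_3\|_2^2$. In this step, constants may depend on $K$ and $\kappa$.

By (F2), $\|\theta\|_q^q\le C_qm$ for all $q>1$. By Lemmas 1(b) and 2(b), $\|J\|_q^q\le C_qm$ for $1<q\le2$. Hence $\|\theta_i-\theta\|_{s'}\le C\tau m^{1/s'}$, and
$$\|\theta_i-\theta\|_{r'}^{r'}\le\|\theta_i-\theta\|_2\,\|\theta_i-\theta\|_{2r'-2}^{r'-1}\le C\tau m .$$
Since $\|S\mathbf 1_{S\le1}\|_s\le m^{1/s}$ and $\|S\mathbf 1_{S>1}\|_r\le m^{1/r}$, the first term on the right of (6) is at most $C\tau^{1/r'}m$. The second is at most $C\tau m$. The third is at most $\tau K^2(\mathbb P(E)+\|\theta\|_2^2)\le C\tau m$. Thus
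$$\|\nabla g_3\|_2^2\le C_{K,\kappa}\,\varepsilon^{1/(2r')}m.\tag{10}$$

*Step 3: truncation.* Let $\Gamma_1,\Gamma_2,\Gamma_3$ be given by Lemma 1(c) for $g_1,g_2,g_3$, with exponents $r_0$, $s+1$ and $2$. Let $\Gamma$ be their sum. The function $g_1+g_2+g_3$ is $2$-Lipschitz on $\{\Gamma\le1\}$. As in the Lipschitz truncation method [1], extend it from this set to a $2$-Lipschitz function $\tilde g$ on $\mathbb R^d$.

Then (5) applies to $\tilde g$ with $\zeta=2\min(1,\Gamma(X)+\Gamma(X'))$. The variables $H=(\psi-\tilde g)(X)$ and $H'=(\psi-\tilde g)(X')$ have the same law, and
$$H'-H\ge\tfrac14|Z|^2-D .$$
On $\{D\le1/16\}$ we have $\zeta<2$, so $H=h(X)$ and $H'=h(X')$ there.

Let $G(t)=\int_0^t\mathbf 1\{1/16\le|u|\le1/\delta\}\,du$ and $\Xi=G(H')-G(H)$. This variable is bounded and centered, so $\mathbb E\Xi_+=\mathbb E\Xi_-$. We make two observations.

- If $|Z|>1$, $D\le1/16$ and $|h(X)|,|h(X')|\le1/\delta$, then $H'-H\ge3/16$, and hence $\Xi\ge1/16$.
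- We always have $\Xi_-\le\min(D,2/\delta)$, and $\Xi=0$ when $|H|,|H'|\le1/16$.

Put $Q=\mathbb E[\min(D,2/\delta);D>\delta]$. The second observation gives $\mathbb E\Xi_-\le Q+2\delta\,\mu(|h|>1/16)$. Also $\mathbb P(D>1/16)\le16Q$. The first observation and (9) therefore give
$$\mathbb P(|Z|>1)\le32Q+2\mu(|h|>1/\delta)+32\delta\,\mu(|h|>1/16)\le32Q+C_K\delta m .$$

*Step 4: choice of parameters.* Let $\zeta_i=\min(1,\Gamma_i(X)+\Gamma_i(X'))$. Then $D\le D_1+D_2$, where
$$D_1=24(\zeta_1^2+\zeta_3^2),\qquad D_2=24\zeta_2^2+\varepsilon S^2 .$$
If $D>\delta$ and $D_2\le\delta/2$, then $D\le2D_1$. Hence $Q\le2\mathbb ED_1+\frac2\delta\mathbb P(D_2>\delta/2)$. Using $\zeta_1^2\le\zeta_1^{r_0}$, Markov's inequality, (8) and (10), we obtain
$$\mathbb P(|Z|>1)\le\Big[CK^{r_0-r}+C_K\delta+C_\delta\kappa+C_\delta\varepsilon^{r/2}+C_{K,\kappa}\varepsilon^{1/(2r')}\Big]m .$$
Choosing $K$, $\delta$, $\kappa$ and $\varepsilon$ in turn makes each term in the bracket at most $\eta/5$. ∎

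**Proof of Theorem 1.** Assume that the right side is finite. The growth condition gives $\phi(t+t')\le B2^b(\phi(t)+\phi(t'))$. So $\mathcal T_\phi$ satisfies a triangle inequality up to the factor $B2^b$, and $\phi(|x|)$ is integrable under $\alpha$, $\beta$ and $\mu$.

We first reduce to regular $\mu$ and compactly supported $\pi$. Let $\pi_j$ be $\pi$ conditioned on the ball of radius $j$, with marginals $\alpha_j$ and $\beta_j$. It is still monotone. Let $\mu_j$ be $\mu$ conditioned on the ball of radius $j$ and then convolved with $\mathcal N(0,j^{-2}I)$. This measure is log-concave by Prékopa's theorem. It is regular because the logarithmic Laplace transform of a compactly supported measure has bounded derivatives of every positive order.

Couple each measure with its conditioned version by resampling outside the ball. This shows that $\mathcal T_\phi(\alpha_j,\alpha)$, $\mathcal T_\phi(\beta_j,\beta)$ and $\mathcal T_\phi(\mu_j,\mu)$ tend to zero. Also $\int\phi(|x-y|)\,d\pi_j\to\int\phi(|x-y|)\,d\pi$. This proves the reduction.

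Now glue $\pi$ to optimal couplings of its marginals with $\mu$, and apply Lemma 3. Fix $1<r<\min(a,2)$ and $s>\max(b,2)$. For $z>0$, the growth condition gives
$$\int_0^z\phi(\lambda)\frac{d\lambda}\lambda\ge\frac{\phi(z)}{Bb},\qquad\int_0^\infty\min\Big(\frac{z^r}{\lambda^r},\frac{z^s}{\lambda^s}\Big)\phi(\lambda)\frac{d\lambda}\lambda\le\Big(\frac B{a-r}+\frac B{s-b}\Big)\phi(z).$$
Integrating Proposition 1 against $\phi(\lambda)\,d\lambda/\lambda$ yields
$$\mathbb E\phi(|Z|)\le C\eta\,\mathbb E\phi(S)\le C'\eta\big[\mathbb E\phi(|Z|)+\varepsilon^{-b}\mathbb E\phi(\ell)\big],$$
where $C'$ depends only on $a,b,B$. All these expectations are finite. Taking $\eta=1/(2C')$ gives $\mathbb E\phi(|Z|)\le\varepsilon^{-b}\mathbb E\phi(\ell)$. The theorem follows because $|Y-Y'|\le|Z|+\ell$ and $\mathbb E\phi(\ell)\le B2^b[\mathcal T_\phi(\alpha,\mu)+\mathcal T_\phi(\beta,\mu)]$. ∎

**Proof of Theorem 2.** *1 implies 2.* Let $\tilde\phi=\phi$ on $[t_0,\infty)$ and $\tilde\phi(t)=\phi(t_0)(t/t_0)^2$ on $[0,t_0]$. Iterating (1) shows that $\tilde\phi$ has some type $(a,b,B)$. Also $|\tilde\phi-\phi|\le\phi(t_0)$.

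Let $\lambda>\mathrm W_\phi(\alpha,\mu)+\mathrm W_\phi(\beta,\mu)$. Theorem 1, applied to $\tilde\phi(\cdot/\lambda)$, gives $\int\phi(|x-y|/\lambda)\,d\pi\le C_\phi$ for some $C_\phi\ge1$. By convexity, $\|\pi\|_\phi\le C_\phi\lambda$.

*2 implies 3.* This is immediate.

*3 implies 1.* Identify $\mathbb R^2$ with $\mathbb C$. Let $U=u+iv$ be smooth with compact support in the open disc. For small $t$, the map $T_t=\mathrm{id}+t\nabla u$ is a Brenier map. The flow $\Phi_t$ of $\nabla^\perp v$ preserves $\mu$, so $T_t\circ\Phi_t$ has the same image measure as $T_t$. Moreover, $T_t\circ\Phi_t-\mathrm{id}=2t\,\bar\partial U+O(t^2)$ uniformly. Letting $t\to0$ in (2) gives
$$\|\nabla\operatorname{Re}U\|_\phi\le2C_\phi\|\bar\partial U\|_\phi.\tag{11}$$
By mollification, Jensen's inequality and Fatou's lemma, (11) extends to compactly supported Lipschitz $U$.

Fix $m,\delta\in(0,1)$. Define $U_1$ and $U_2$ to be zero for $|z|^2\ge m$, and otherwise
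$$U_1=\frac z2\log\frac m{\max(|z|^2,\delta m)},\qquad U_2=\bar z\Big(\frac{\delta m}{\max(|z|^2,\delta m)}-\delta\Big).$$
We have $|\bar\partial U_1|\le\frac12\mathbf 1_{|z|^2<m}$, while $|\nabla\operatorname{Re}U_1|=\frac12\log(1/\delta)$ on $\{|z|^2<\delta m\}$. With $\log(1/\delta)=4C_\phi$, inequality (11) gives $2\omega_\phi(\delta m)\le\omega_\phi(m)$ for all $m<1$. Equivalently, $\phi(2t)\le\phi(t)/\delta$ whenever $\phi(t)>1$. This is the first condition in (1).

Now let $\delta$ be arbitrary again. The function $\bar\partial U_2=\mathbf 1_{|z|^2<\delta m}-\delta\mathbf 1_{|z|^2<m}$ has norm at most $2\omega_\phi(\delta m)$, since $\delta\omega_\phi(m)\le\omega_\phi(\delta m)$. On the annulus $\delta m<|z|^2<m$ we have $|\nabla\operatorname{Re}U_2|\ge\delta m|z|^{-2}-\delta$. By (11), the restriction of $\delta m|z|^{-2}$ to this annulus has norm at most $C'\omega_\phi(\delta m)$, where $C'=4C_\phi+1$.

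Put $M=C'/\delta$ and define $t$ by $\phi(Mt)=1/(\delta m)$. Since $|z|^2$ is uniform on $[0,1]$, convexity gives
$$1\ge\int_{\delta m}^m\phi(tm/u)\,du\ge m\log(1/\delta)\,\phi(t).$$
With $\log(1/\delta)=2C'$, this says that $\phi(Mt)\ge2M\phi(t)$. As $m$ varies, $t$ takes all sufficiently large values. ∎

## D Proof of Theorem 3

Proposition 1 does not give polynomial dependence on the exponents, so we need a second argument. In this appendix $n\ge4$ is an even integer, and $\lesssim$ means inequality up to a factor $Cn^C$ with $C$ universal.

**Lemma 5.** *Let $\mu$ be regular. Let $F=1+F_0$, where $0\le F_0\in C_c^\infty$ and $\|F_0\|_{n'}\le1$. Put $u_t=P_tF$ and*
$$Q_t=\int u_t\big(|\nabla^2\log u_t|^2+|\nabla\log u_t|^4\big)d\mu .$$
*Then $\int_t^{2t}Q_s^{1/2}\,ds\lesssim1$ for all $t>0$.*

*Proof.* By regularity of $\mu$, the function $u_t\ge1$ has bounded derivatives of all orders, locally uniformly in $t$. We use the reverse logarithmic Sobolev inequality and the dissipation inequality for the Fisher information $I_t=\int u_t|\nabla\log u_t|^2d\mu$ [5, Chapter 5]:
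$$t\,u_t|\nabla\log u_t|^2\le P_t(F\log F)-u_t\log u_t,\qquad -I_t'\ge2\int u_t|\nabla^2\log u_t|^2d\mu .$$
The first inequality and Jensen's inequality give
$$t|\nabla\log u_t|^2\le(n-1)\log\big(P_t(F^{n'})/u_t^{n'}\big).$$
Since $\log^2y\le y$ for $y\ge1$, and $u_t\ge1$, we get
$$\int u_t|\nabla\log u_t|^4d\mu\le\frac{n^2}{t^2}\int F^{n'}d\mu\le\frac{4n^2}{t^2}.$$
By the Cauchy–Schwarz inequality, $I_t\le3n/t$. The dissipation inequality now gives $\int_t^{2t}Q_s\,ds\lesssim1/t$. A second use of Cauchy–Schwarz finishes the proof. ∎

**Proposition 2.** *If an $\varepsilon$-system satisfies $\|S\|_{6n}\le1$ and $\|S-|Z|\|_n\le\varepsilon$, then $\|Z\|_n\lesssim\varepsilon^{1/80}$.*

*Proof.* Put $\eta=\varepsilon^{1/4}$.

*Step 1: decomposition.* By (4), $\psi=h_0+g_0$, where the centered functions $h_0,g_0$ are defined by
$$\mathcal E(h_0,f)=-\mathbb ER_f,\qquad\mathcal E(g_0,f)=-\mathbb E[\xi\cdot\nabla f(X)].$$
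Lemma 1(a) gives $\|\nabla g_0\|_{2n}\lesssim1$. Since $\mathbb P(|Z|>2^j)^{1/(2n)}\le8^{-j}$, the duality argument used for (9) gives
$$\|h_0\|_{2n}\lesssim1+\sum_{j\ge0}4^{j+1}8^{-j}\lesssim1 .$$

Let $f\in H^1$ satisfy $\|\nabla f\|_{(2n)'}\le1$. Apply Lemma 4 with $\theta=\pm\nabla P_{\eta^2}f$, $\tau=\eta^2$ and $E$ the whole space. We have $\|\theta\|_{(2n)'}\le1$ by (F2), and $\|J\|_{(2n)'}\lesssim1/\eta$ by Lemmas 1(b) and 2(b). So (6) gives
$$|\mathcal E(P_{\eta^2}g_0,f)|\lesssim\tau/\eta+\tau+\varepsilon/\tau\lesssim\eta .$$
Set $g=P_{\eta^2}g_0+P_{\eta^{-2}}h_0$ and
$$h=\psi-g=(g_0-P_{\eta^2}g_0)+(h_0-P_{\eta^{-2}}h_0).$$
By Lemma 1,
$$\|\nabla g\|_{2n}+\|g_0-P_{\eta^2}g_0\|_{2n}\lesssim\eta,\qquad\|h\|_{2n}+\|\nabla h\|_{2n}\lesssim1 .$$
Write $H=h(X)$ and $H'=h(X')$. Inequality (5), with $\zeta=\Gamma_g(X)+\Gamma_g(X')$, gives
$$H'-H\ge\tfrac14|Z|^2-D,\qquad\|D\|_n\lesssim\eta^2.\tag{12}$$
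It remains to show that $\|h\|_n$ is small.

*Step 2: large scales.* Let $u=u_t$ be as in Lemma 5, with $t\le4\eta^{-2}$. Put $U=u(X)+u(X')$. By stationarity,
$$\mathbb E[U(H'-H)]=\mathbb E\big[(u(X)-u(X'))(H+H')\big].$$
By Lemma 1, the right side is $\lesssim\|\nabla u\|_{n'}\|Z\|_{2n}\|h\|_{2n}\lesssim t^{-1/2}$. Together with (12) and Hölder's inequality, this gives
$$\mathbb E[U|Z|^2]\lesssim t^{-1/2},\qquad\mathbb E[U|Z|^6]\le4,\qquad\mathbb E[U|Z|^4]\lesssim t^{-1/4}.$$

Let $v=u^{1/2}$. Then $R_u=2v(X)R_v+(v(X')-v(X))^2$. For the first term, split according to $2^{j-1}<|Z|\le2^j$ and use Cauchy–Schwarz and Lemma 2(a):
$$\mathbb E[v(X)|R_v|]\lesssim\|\nabla^2v\|_2\sum_{j\in\mathbb Z}\min(2^jt^{-1/4},2^{-j})\lesssim t^{-1/8}\|\nabla^2v\|_2 .$$
For the second term, apply Lemma 1(c) to $u^{1/4}$ with $q=4$:
$$\mathbb E(v(X')-v(X))^2\le C\,\mathbb E[U|Z|^4]^{1/2}\,\|\nabla u^{1/4}\|_4^2\lesssim t^{-1/8}\|\nabla u^{1/4}\|_4^2 .$$
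By the chain rule, both $\|\nabla^2v\|_2$ and $\|\nabla u^{1/4}\|_4^2$ are at most $Q_t^{1/2}$. Hence
$$\Big|\frac d{dt}\int h_0u_t\,d\mu\Big|=|\mathbb ER_{u_t}|\lesssim t^{-1/8}Q_t^{1/2}.$$

Let $T=\eta^{-4/5}$. Integrate this bound over $[T,T+\eta^{-2}]$, using Lemma 5 on dyadic intervals. The result is
$$\Big|\int F_0\,(P_Th_0-P_{T+\eta^{-2}}h_0)\,d\mu\Big|\lesssim T^{-1/8}.$$
The admissible functions $F_0$ are dense in the positive part of the unit ball of $L^{n'}$. Therefore
$$\|P_Th\|_n\lesssim\eta+T^{-1/8}\lesssim\eta^{1/10}.\tag{13}$$

*Step 3: small scales.* Let $\Omega=\sum_{i=0}^{n-2}H^iH'^{\,n-2-i}$. Since $n$ is even,
$$\tfrac12(H^{n-2}+H'^{\,n-2})\le\Omega\le n(H^{n-2}+H'^{\,n-2}).$$
Stationarity gives $\mathbb E[\Omega(H'-H)]=\mathbb E[H'^{\,n-1}-H^{n-1}]=0$. Multiplying (12) by $\Omega$ and using Hölder's inequality, we find
$$\mathbb E[H^{n-2}|Z|^2]\lesssim\eta^2\|h\|_n^{n-2}.$$
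Since $|\nabla h(X)|\le3|Z|+3(S-|Z|)+|\nabla g(X)|$, it follows that
$$\int h^{n-2}|\nabla h|^2d\mu\lesssim\eta^2\|h\|_n^{n-2}.$$
By (F2), we also have $\int h^{n-2}|\nabla P_th|^2d\mu\lesssim\|h\|_n^{n-2}$. The Cauchy–Schwarz inequality now gives
$$\int h^{n-1}(h-P_Th)\,d\mu=\int_0^T\mathcal E(h^{n-1},P_th)\,dt\lesssim T\eta\,\|h\|_n^{n-2}.$$
Combining this with (13) yields $\|h\|_n^2\lesssim\eta^{1/10}\|h\|_n+\eta^{1/5}$, so $\|h\|_n\lesssim\eta^{1/10}$. Finally, (12) gives
$$\|Z\|_{2n}^2\le8\|h\|_n+4\|D\|_n\lesssim\eta^{1/10}=\varepsilon^{1/40}.\qquad∎$$

**Proof of Theorem 3.** Put $\Delta_p=\mathrm W_p(\alpha,\mu)+\mathrm W_p(\beta,\mu)$. By scaling, assume that $\Delta_p\le p^\gamma$ for all $p\ge1$. We claim that, for a universal $C_0\ge1$, every even $n\ge4$ and every $\varepsilon\le1/4$,
$$\|\pi\|_n\le C_0n^{C_0}\varepsilon^{1/80}\big(\|\pi\|_{6n}+\varepsilon^{-2}\Delta_{6n}\big).\tag{14}$$

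By the approximation in the proof of Theorem 1, it suffices to prove (14) for regular $\mu$ and compactly supported $\pi$. Apply Lemma 3 with couplings that are optimal for $\mathrm W_{6n}$, so that $\|\ell\|_{6n}\le\Delta_{6n}$. After dividing all lengths by $\|Z\|_{6n}+\varepsilon^{-2}\|\ell\|_{6n}$, the hypotheses of Proposition 2 hold. Since $\big||Z|-|Y-Y'|\big|\le\ell$, this proves (14).

Let $k=160C_0$, and let $A$ be the supremum of $n^{-\gamma-k}\|\pi\|_n$ over even $n\ge4$. Log-concave measures have exponential tails, so $\|\pi\|_n\le\Delta_n+2\|X\|_n=O(n^\gamma+n)$ for $X\sim\mu$. Hence $A$ is finite. In (14), take
$$\varepsilon=(2C_0\,6^{\gamma+k}n^{C_0})^{-80}.$$
This gives $\|\pi\|_n\le(A/2+C_\gamma)\,n^{\gamma+k}$, so $A\le2C_\gamma$. The bound for general $p$ follows by monotonicity of $\|\pi\|_p$.

For the lower bound on $k$, take $\gamma=0$. The linearization leading to (11) gives
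$$\|\nabla\operatorname{Re}U_1\|_p\le Cp^k\|\bar\partial U_1\|_\infty\le Cp^k .$$
With $m=1/2$ and $\delta=e^{-p}$, the left side is at least $p/(4e)$. Hence $k\ge1$. ∎
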